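\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\allowdisplaybreaks

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\RR}{\mathbb{R}}

\title{A Short Proof for the Sum Secure Degrees of Freedom of the Generic Two-User MIMO Multiple Access Wiretap Channel}
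\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the real Gaussian multiple access wiretap channel in which two transmitters and the legitimate receiver have $N$ antennas each and the eavesdropper has $K$. The gains are drawn i.i.d.\ from a continuous distribution with bounded support and are known to all terminals. Mukherjee and Ulukus showed that the sum secure degrees of freedom equals $\min\{N,(2N-K)^+,\frac23\max(N,2N-K)\}$, both for almost all fixed gains and under i.i.d.\ fading. We give a short proof of their full theorem. One signaling scheme serves all antenna numbers and both channel models. It obtains the fractional degrees of freedom by sending many small integers along random directions, so that a union bound takes the place of Diophantine approximation. The converse follows from the chain rule and one entropy estimate.
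\end{abstract}

\section{Introduction}
We study a multiple-input multiple-output (MIMO) channel in which two $N$-antenna transmitters send independent messages to an $N$-antenna receiver while a $K$-antenna eavesdropper listens. Mukherjee and Ulukus \cite{MU} found its sum secure degrees of freedom (s.d.o.f.) for generic real gains known to all terminals, both when the gains are fixed and when they fade independently from slot to slot. The purpose of this paper is to give a simpler proof of that theorem.

Most of the work in \cite{MU} lies in achievability. Five ranges of $K$ are treated separately under fading. Two of the five schemes exploit the variation of the channel over three slots, and for fixed gains they are replaced by mixtures of Gaussian and discrete signaling. These mixtures depend on a residue modulo $3$. They call on the single-antenna scheme of \cite{XU} for one residue, and on an asymptotic alignment scheme for two antennas for another. Both ingredients use real interference alignment \cite{MGMK}, whose minimum distance bounds come from theorems of Khintchine--Groshev type.

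Our main idea is easiest to see when $N=K=1$. After each message symbol $v_i$ has been aligned with a jamming symbol at the eavesdropper, the receiver observes a multiple of $v_2+(u_1+u_2)a+v_1a^2$, where $u_1,u_2$ are the jamming symbols and $a$ is a ratio of gains. Real alignment lets these integers grow with the power $P$. It therefore needs a lower bound on $|\varphi(a)|$ for integer quadratics $\varphi$ with growing coefficients. We keep the integers bounded, and superpose on the order of $\log P$ independent copies of this signal with random weights. Only finitely many quadratics $\varphi$ then occur. A union bound over the weights separates the received points provided merely that $\varphi(a)\neq0$ for each nonzero $\varphi$.

This argument is unchanged when $a$ is a matrix, so no reduction to one or two antennas is needed. It operates within one slot, so the fading case follows by averaging over the gains. What remains is linear algebra, which we carry out once for $K\le N$ and once for $N<K<2N$. The converse takes four applications of one entropy estimate. Apart from textbook facts, the only result we quote is the coding theorem for the discrete memoryless multiple access wiretap channel, a form of which is also used in \cite{MU}.

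\emph{Related Work:} The channel model and cooperative jamming go back to Tekin and Yener \cite{TY}. Xie and Ulukus \cite{XU} solved the single-antenna s.d.o.f.\ problem, for which \cite{BSP} later gave a compute-and-forward scheme. We know of no proof of the full MIMO theorem other than that of \cite{MU}. We keep the alignment pattern of \cite{XU,MU}, as well as the idea in \cite{MU} of projecting out the full-rate signals before decoding the fractional ones. Our converse is a rearrangement of the secrecy penalty and role of a helper arguments of \cite{XU}, which were extended to multiple antennas in \cite{NY,MU}.

Inputs made of many digits from a fixed alphabet appear in the self-similar constructions of Wu, Shamai and Verd\'u \cite{WSV}. Stotz and B\"olcskei \cite{SB} combined such inputs with a theorem of Hochman to obtain explicit rational independence conditions for interference channels. Our scheme is closest to these works. It replaces their geometric sequence of weights by independent random vectors, which reduces the analysis to a count like the Gilbert--Varshamov argument for random linear codes. Joint processing of the receive antennas in real alignment was developed in \cite{ZW} using simultaneous Diophantine approximation. Finally, the basis in Lemma~\ref{lem:shift} is an instance of Kronecker's canonical form for matrix pencils \cite{Gantmacher}, which we derive by the usual observability construction of linear systems theory. Similar chains of aligned vectors are used for interference channels in \cite{WGJ,BCT}.

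\section{System Model}\label{sec:model}
The model is that of \cite{MU}. In slot $t$, the receiver and the eavesdropper observe
\begin{align}
\bY(t)&=\bH_1(t)\bX_1(t)+\bH_2(t)\bX_2(t)+\bN_1(t),\\
\bZ(t)&=\bG_1(t)\bX_1(t)+\bG_2(t)\bX_2(t)+\bN_2(t),
\end{align}
respectively. Here $\bH_i(t)\in\RR^{N\times N}$, $\bG_i(t)\in\RR^{K\times N}$, the noise entries are i.i.d.\ standard Gaussian, and $E\|\bX_i(t)\|^2\le P$. We call the four matrices the \emph{state} $S(t)$. Its entries are i.i.d.\ with a continuous distribution of bounded support. With \emph{fixed} gains, the state is drawn once and is then treated as a known constant. With \emph{fading} gains, it is drawn independently in each slot, and all terminals learn $S(t)$ at time $t$.

The messages $W_1,W_2$ are independent and uniform, and the encoders may use independent private randomness. A rate pair $(R_1,R_2)$ is achievable if there are codes of these rates for which the error probability and the leakage $\frac1nI(W_1,W_2;\bZ^n,S^n)$ both vanish as the block length $n$ grows. A pair $(d_1,d_2)$ is achievable if there are achievable rates with $R_i/(\frac12\log P)\to d_i$ as $P\to\infty$. We write $d_s$ for the maximum of $d_1+d_2$. Logarithms are binary, and $(x)^+=\max(x,0)$.

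We use the randomness of the gains through the following fact.
\begin{itemize}
\item[(G)] A real rational function of the gains that is defined and nonzero at one point is defined and nonzero almost surely.
\end{itemize}
Indeed, by induction on the number of variables, a nonzero polynomial in independent atomless random variables vanishes with probability zero. In particular, we may assume that $\bH_i$, $\bG_i$ and $[\bG_1\ \bG_2]$ have full rank.

\section{Main Result}
We give a new proof of the following theorem.
\begin{theorem}[Mukherjee and Ulukus \cite{MU}]\label{thm:main}
In the model of Section~\ref{sec:model}, for almost all fixed gains and also for fading gains,
\begin{align}\label{eq:main}
d_s=\min\Big\{N,\ (2N-K)^+,\ \tfrac23\max(N,2N-K)\Big\}.
\end{align}
\end{theorem}
As $K$ increases, the right side of \eqref{eq:main} takes the successive values $N$, $\frac23(2N-K)$, $\frac23N$, $2N-K$ and $0$, with transitions at $K=\frac N2$, $N$, $\frac{4N}3$ and $2N$. This is the form in which \cite{MU} states the result.

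Section~\ref{sec:converse} proves the upper bound. Section~\ref{sec:scheme} analyzes our scheme under three algebraic conditions on the state, and Section~\ref{sec:directions} shows that these conditions hold almost surely with parameters that attain \eqref{eq:main}.

\section{Proof of the Converse}\label{sec:converse}
Every term in the converse is bounded by the following estimate. It says that a second noisy linear observation is worth only the dimensions that the first one misses.

\begin{lemma}\label{lem:entropy}
Let the matrices $\bB,\bD$ be bounded measurable functions of the current state, with $\dim\bB(\ker\bD)\le k$ almost surely. In each slot let $\bY'=\bB\bX+\bN'$ and $\bZ'=\bD\bX+\bN''$, where $E\|\bX\|^2\le2P$ and the noise entries are i.i.d.\ standard Gaussian, independent of $(\bX^n,S^n)$. Then, as $P\to\infty$,
\begin{align}
I(\bX^n;\bY'^n\mid\bZ'^n,S^n)\le n\,(k+o(1))\,\tfrac12\log P
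\end{align}
uniformly in $n$ and in the input distribution.
\end{lemma}
\begin{proof}
The left side is at most the sum over the slots of $E\Delta(S)$, where $\Delta(s)=h(\bY'\mid\bZ',S=s)-h(\bN')$. Fix a slot and put $p(s)=E[\|\bX\|^2\mid S=s]$. With $\bD^\dagger$ the pseudoinverse,
\begin{align}
\bY'-\bB\bD^\dagger\bZ'=\bB(\bI-\bD^\dagger\bD)\bX+\bN'-\bB\bD^\dagger\bN''.
\end{align}
The first term on the right lies in $\bB(\ker\bD)$. In a suitable orthonormal basis, therefore, at most $k$ coordinates of this vector involve $\bX$. The Gaussian entropy bound on each coordinate gives
\begin{align}\label{eq:delta}
\Delta(s)\le\tfrac k2\log(1+p(s))+c(s),
\end{align}
where $c(s)$ is finite and depends only on $s$. This settles the case of fixed gains.

For fading gains, we also have $\Delta(s)\le C+C\log(1+p(s))$ for a constant $C$, since $\bB$ is bounded. Given $\epsilon>0$, choose $c_\epsilon>0$ with $\Pr(c(S)>c_\epsilon)\le\epsilon$. Use the cruder bound on this event and \eqref{eq:delta} off it. By Jensen's inequality,
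\begin{align}
E\Delta(S)\le\tfrac k2\log(1+2P)+C\epsilon\log(1+2P/\epsilon)+c_\epsilon+C.
\end{align}
Since $\epsilon$ is arbitrary, the lemma follows.
\end{proof}

In the rest of this section, all signals are blocks of length $n$ and all information quantities are conditioned on $S^n$. Under this conditioning, $\bX_1$ and $\bX_2$ are independent.

\subsection{Proof of $d_1+d_2\le\min\{N,(2N-K)^+\}$}
Fano's inequality and the secrecy constraint give
\begin{align}\label{eq:sum}
n(R_1+R_2)\le I(W_1,W_2;\bY\mid\bZ)+o(n)\le I(\bX_1,\bX_2;\bY\mid\bZ)+o(n).
\end{align}
Apply Lemma~\ref{lem:entropy} with $\bB=[\bH_1\ \bH_2]$, which has $N$ rows, and $\bD=[\bG_1\ \bG_2]$, whose kernel has dimension $(2N-K)^+$.

\subsection{Proof of $d_1+d_2\le\frac23\max(N,2N-K)$}
By the chain rule and the independence of the inputs,
\begin{align}
I(\bX_1,\bX_2;\bY\mid\bZ)&=I(\bX_2;\bY\mid\bZ)+I(\bX_1;\bY\mid\bZ,\bX_2),\\
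I(\bX_2;\bY\mid\bZ)&\le I(\bX_2;\bY,\bZ,\bX_1)=I(\bX_2;\bY\mid\bX_1)+I(\bX_2;\bZ\mid\bY,\bX_1).
\end{align}
Insert these in \eqref{eq:sum} and add Fano's inequality $nR_1\le I(\bX_1;\bY)+o(n)$ to get
\begin{align}
n(2R_1+R_2)\le I(\bX_1,\bX_2;\bY)+I(\bX_1;\bY\mid\bZ,\bX_2)+I(\bX_2;\bZ\mid\bY,\bX_1)+o(n).
\end{align}
In the last two terms, the known input can be subtracted from both outputs and then dropped by independence. Lemma~\ref{lem:entropy} thus applies to the three terms, with $(\bB,\bD)$ equal to $([\bH_1\ \bH_2],\mathbf 0)$, $(\bH_1,\bG_1)$ and $(\bG_2,\bH_2)$. It yields
\begin{align}
2d_1+d_2\le N+(N-K)^++0=\max(N,2N-K).
\end{align}
The same bound holds for $d_1+2d_2$. Adding the two completes the converse.

\section{An Achievable Scheme for Fixed and Fading Channel Gains}\label{sec:scheme}
We use the following coding theorem \cite[Theorem 7]{CKV}. Consider a discrete memoryless channel with inputs $V_1,V_2$, legitimate output $\hat V$ and eavesdropper output $T$. For any independent $V_1,V_2$, nonnegative rates are achievable, with $\frac1nI(W_1,W_2;T^n)\to0$, if
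\begin{align}\label{eq:coding}
\sum_{i\in J}R_i\le I(V_J;\hat V\mid V_{J^c})-I(V_J;T)\qquad\text{for all }J\subseteq\{1,2\}.
\end{align}
When one input is constant, this is the usual single-user wiretap coding theorem.

Put $\bF_i=\bG_i\bH_i^{-1}$. User $i$ forms a vector $\vx_i$ and transmits $\bX_i=(\log P)\bH_i^{-1}\vx_i$, so that
\begin{align}
\bY=(\log P)(\vx_1+\vx_2)+\bN_1,\qquad \bZ=(\log P)(\bF_1\vx_1+\bF_2\vx_2)+\bN_2.
\end{align}
A \emph{stream} of user $i$ is a pair $(\vp,\vq)$ of vectors in $\RR^N$ such that $\bF_i\vp=\bF_j\vq$, where $j$ is the other user. We call $\vp$ its message direction and $\vq$ its jamming direction, and we allow $\vq=\mathbf0$. To use the stream with alphabet size $Q$, user $i$ adds $v\vp$ to $\vx_i$ and user $j$ adds $u\vq$ to $\vx_j$. The message symbol $v$ and the jamming symbol $u$ are uniform on $\{1,\dots,Q\}$, and all symbols of all streams are independent. The stream reaches the eavesdropper as $(v+u)\bF_i\vp$, and it leaks at most one bit:
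\begin{align}\label{eq:onebit}
I(v;v+u)=H(v+u)-H(u)\le\log(2Q)-\log Q=1.
\end{align}

\begin{proposition}\label{prop:scheme}
Fix nonnegative integers $k_1,k_2,m$. Suppose that there are a subspace $\cL\subseteq\RR^N$ of codimension $m$, a subspace $\cE\subseteq\RR^N$ and an $N\times N$ matrix $\bA$ with the following properties.
\begin{enumerate}
\item[(a)] There are $k_1$ streams of user $1$ and $k_2$ streams of user $2$ with all their directions in $\cL$. Their $k_1+k_2$ message directions are linearly independent modulo the span of their jamming directions.
\item[(b)] For each $\vf\in\cE$, the pair $(\bA^2\vf,\bA\vf)$ is a stream of user $1$ and $(\vf,\bA\vf)$ is a stream of user $2$.
\item[(c)] $\varphi(\bA)\cE+\cL=\RR^N$ for every nonzero integer polynomial $\varphi$ of degree at most $2$.
\end{enumerate}
For fading gains, suppose that these objects exist for almost every state and depend measurably on it. Then $(d_1,d_2)=(k_1+\frac m3,\,k_2+\frac m3)$ is achievable.
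\end{proposition}

\begin{proof}
\emph{Signaling.} Fix an integer $M\ge3$, and for large $P$ set
\begin{align}\label{eq:parameters}
\rho=\left\lfloor\frac{\sqrt P}{(\log P)^3}\right\rfloor,\qquad r=\left\lfloor\frac{m\log\rho}{3\log(4M)}\right\rfloor.
\end{align}
Draw $\theta_1,\dots,\theta_r$ uniformly from the unit ball of $\RR^N$, independently of each other and of the state. These vectors are part of the code and will be fixed below. Let $\vf_\ell$ be the orthogonal projection of $\rho\theta_\ell$ onto $\cE$. We use the streams of (a) with alphabet size $\rho$ and call them \emph{large}. For each $\vf_\ell$, we use the two streams of (b) with alphabet size $M$ and call them \emph{small}. Then
\begin{align}\label{eq:received}
\vx_1+\vx_2=\sum_{\text{large}}(v\vp+u\vq)+\sum_{\ell=1}^r\big(v_{2\ell}\bI+(u_{1\ell}+u_{2\ell})\bA+v_{1\ell}\bA^2\big)\vf_\ell.
\end{align}
Let $V_i$ be the list of message symbols of user $i$, and let $V=(V_1,V_2)$.

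Since $r=O(\log P)$, in state $s$ we always have $\|\bX_i\|\le c_1(s)\rho(\log P)^2$, where $c_1(s)$ depends only on $s$ and $M$. Both users stay silent in any state for which this bound exceeds $\sqrt P$. The power constraint therefore holds, and no given state is silenced once $P$ is large enough.

\emph{Decoding.} Fix a state $s$, and consider two assignments of all the symbols with different values of $V$. The corresponding points \eqref{eq:received} differ by
\begin{align}\label{eq:difference}
\vw+\sum_{\ell=1}^r\varphi_\ell(\bA)\vf_\ell.
\end{align}
Here $\vw\in\cL$ comes from the large streams. Each $\varphi_\ell$ lies in a set $\Phi$ of integer polynomials of degree at most $2$ that does not depend on $P$, with $|\Phi|=(2M-1)^2(4M-3)\le(4M)^3/4$.

Suppose first that all $\varphi_\ell$ vanish. Then the message symbols of some large stream differ by a nonzero integer. By (a), $\|\vw\|\ge\gamma(s)$ for a constant $\gamma(s)\in(0,1]$.

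Otherwise $r\ge1$, and hence $m\ge1$. Let $\Pi$ be the orthogonal projection onto the $m$-dimensional space $\cL^\perp$. For nonzero $\varphi\in\Phi$, the linear map $\theta_\ell\mapsto\rho^{-1}\Pi\varphi(\bA)\vf_\ell$ does not depend on $P$, and it is onto $\cL^\perp$ by (c). The image of $\theta_\ell$ therefore has a bounded density on $\cL^\perp$. It follows that $\Pi\varphi(\bA)\vf_\ell$ falls in any given unit ball with probability at most $c_2(s)\rho^{-m}$. As $\Phi$ is finite, one constant $c_2(s)$ serves all $\varphi$. For each nonzero tuple $(\varphi_1,\dots,\varphi_r)$, apply this bound to one index with $\varphi_\ell\ne0$, conditionally on the other $\theta$'s. The union bound and \eqref{eq:parameters} give
\begin{align}\label{eq:union}
\Pr\Big(\Big\|\Pi\sum_\ell\varphi_\ell(\bA)\vf_\ell\Big\|<1\text{ for some nonzero tuple}\Big)\le c_2(s)\,|\Phi|^r\rho^{-m}\le c_2(s)\,4^{-r},
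\end{align}
which tends to zero as $P\to\infty$.

Since $\Pi\vw=\mathbf0$, we conclude that with probability tending to one, every difference \eqref{eq:difference} has norm at least $\gamma(s)$. The receiver finds the point \eqref{eq:received} nearest to $\bY/\log P$ and outputs its message symbols $\hat V$. On the event just described, $\hat V=V$ whenever $\|\bN_1\|<\frac12\gamma(s)\log P$. Thus $\Pr(\hat V\ne V\mid S=s)\to0$. For fading gains, dominated convergence gives $\Pr(\hat V\ne V)\to0$ as well. For each $P$, now fix values of $\theta_1,\dots,\theta_r$ whose error probability is at most the average. The alphabet of $V$ has size $2^{O(\log P)}$, so Fano's inequality gives
\begin{align}\label{eq:fano}
H(V\mid\hat V)=o(\log P).
\end{align}

\emph{Secrecy.} Let $T$ be the list of the sums $v+u$ over all streams. With fresh jamming symbols in each slot, $(V_1,V_2)\mapsto(\hat V,T)$ is a discrete memoryless channel in both models. For any code on this channel, $\bZ^n$ is a function of $(T^n,S^n,\bN_2^n)$, and $(S^n,\bN_2^n)$ is independent of $(W_1,W_2,T^n)$. Hence $I(W_1,W_2;\bZ^n,S^n)\le I(W_1,W_2;T^n)$, and it is enough to satisfy \eqref{eq:coding}.

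Take $R_i=0$ if user $i$ has no stream, in which case $V_i$ is constant. Otherwise take
\begin{align}
R_i=H(V_i)-(k_i+r)-H(V\mid\hat V).
\end{align}
These rates satisfy \eqref{eq:coding}, because $I(V_J;\hat V\mid V_{J^c})\ge H(V_J)-H(V\mid\hat V)$ and, by \eqref{eq:onebit}, $I(V_J;T)\le\sum_{i\in J}(k_i+r)$. Now $H(V_i)=k_i\log\rho+r\log M$. By \eqref{eq:parameters} and \eqref{eq:fano}, the rates are nonnegative for large $P$, and
\begin{align}
\lim_{P\to\infty}\frac{R_i}{\frac12\log P}=k_i+\frac m3\cdot\frac{\log(M/2)}{\log(4M)}.
\end{align}
This holds for every $M\ge3$. Letting $M$ grow sufficiently slowly with $P$ proves the proposition.
\end{proof}

\section{Choice of the Signaling Directions}\label{sec:directions}
For $K\ge2N$ there is nothing to achieve. For smaller $K$, we verify the conditions of Proposition~\ref{prop:scheme} for almost every state. The integers $k_1,k_2,m$ will depend only on $N$ and $K$. The other objects are computed from the state by Gaussian elimination, so they are measurable. Since $\bF_i=\bG_i$ when $\bH_i=\bI$, we may use any pair $(\bF_1,\bF_2)$ as the test point in (G).

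\subsection{$K\le N$}
Extend $\bF_1$ and $\bF_2$ to square matrices $\hat\bF_1$ and $\hat\bF_2$ by appending the rows of $[\mathbf0\ \bI_{N-K}]$ and $\pi[\mathbf0\ \bI_{N-K}]$, respectively. Put $\bA=\hat\bF_1^{-1}\hat\bF_2$ and $\cE=\RR^N$. Then $\bF_1\bA=\bF_2$, which gives (b). At the test point $\bF_1=[\bI_K\ \mathbf0]$, $\bF_2=\pi\bF_1$, we have $\bA=\pi\bI$. There $\det\varphi(\bA)=\varphi(\pi)^N\neq0$ for every nonzero integer polynomial $\varphi$, since $\pi$ is transcendental. By (G), these countably many determinants are almost surely all nonzero, which gives (c) for any $\cL$.

Take $\cL=\ker\bF_1+\ker\bF_2$. By (G), each kernel has dimension $N-K$ and their intersection has dimension $(N-2K)^+$, almost surely. Extend a basis of $\ker\bF_1$ to a basis of $\cL$ using vectors of $\ker\bF_2$. A basis vector $\vp$ taken from $\ker\bF_i$ gives the stream $(\vp,\mathbf0)$ of user $i$. Thus (a) holds with $k_1=N-K$ and $k_2=\min(K,N-K)$, and $m=(2K-N)^+$. The sum s.d.o.f.\ achieved is
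\begin{align}
k_1+k_2+\tfrac23m=N-\tfrac13(2K-N)^+=\min\big\{N,\tfrac23(2N-K)\big\},
\end{align}
which equals \eqref{eq:main} in this range.

\subsection{$N<K<2N$}
Put $\kappa=K-N$, so that $0<\kappa<N$. We first find coordinates in which alignment at the eavesdropper is a shift.

\begin{lemma}\label{lem:shift}
Almost surely, there are a matrix $\bA$ and a linear identification of $\RR^N$ with the real polynomials in $x$ of degree less than $N$ such that
\begin{align}\label{eq:shift}
\bA f=x^\kappa f\quad\text{and}\quad\bF_1\bA f=\bF_2f\qquad\text{whenever }\deg f<N-\kappa.
\end{align}
\end{lemma}
\begin{proof}
Let $\bF_i'$ consist of the first $N$ rows of $\bF_i$, and $\bF_i''$ of the last $\kappa$ rows. Put $\bA=(\bF_1')^{-1}\bF_2'$ and $\bC=\bF_2''-\bF_1''\bA$. Then $\bF_1\bA$ and $\bF_2$ agree on $\ker\bC$. Let $\lambda_1,\dots,\lambda_\kappa$ be the rows of $\bC$, and define $\lambda_{i+\kappa}=\lambda_i\bA$. When $\bF_1'=\bI$ and $\bF_1''=\mathbf0$, the matrices $\bA=\bF_2'$ and $\bC=\bF_2''$ can be chosen freely. Taking $\bC=[\bI_\kappa\ \mathbf0]$ and $\bA$ to be the shift by $\kappa$ places makes $\lambda_1,\dots,\lambda_N$ the rows of $\bI$. By (G), these $N$ rows are linearly independent almost surely.

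For $N-\kappa<j\le N$, define $\vb_j$ by $\lambda_i\vb_j=\delta_{ij}$ for $1\le i\le N$. For $j=N-\kappa,\dots,1$, put $\vb_j=\bA\vb_{j+\kappa}$, so that $\lambda_i\vb_j=\lambda_{i+\kappa}\vb_{j+\kappa}$. Downward induction on $j$ gives $\lambda_i\vb_j=\delta_{ij}$ for all $i\le j$. The matrix $(\lambda_i\vb_j)$ is thus triangular with unit diagonal, so $\vb_1,\dots,\vb_N$ is a basis. For $j>\kappa$ we have $\bC\vb_j=\mathbf0$ and $\bA\vb_j=\vb_{j-\kappa}$. Identifying $\vb_j$ with $x^{N-j}$ gives \eqref{eq:shift}.
\end{proof}

In these coordinates, set
\begin{align}
\nu=\min(N,3\kappa),\qquad m=N-\nu,\qquad g=(x-\pi)^m.
\end{align}
Let $\cL$ be the space of multiples of $g$ of degree less than $N$. It has the basis $gx^j$, $0\le j<\nu$. Let $\cE$ be the space of polynomials of degree less than $N-2\kappa$, which is $\{0\}$ if $N\le2\kappa$. Applying \eqref{eq:shift} to $f$ and to $x^\kappa f$ gives (b).

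For (a), note that \eqref{eq:shift} gives $\bF_1(gx^{j+\kappa})=\bF_2(gx^j)$ for $0\le j<\nu-\kappa$. We use this relation as the stream $(gx^j,gx^{j+\kappa})$ of user $2$ if $j<\kappa$, and as the stream $(gx^{j+\kappa},gx^j)$ of user $1$ if $j\ge\kappa$. Since $\nu\le3\kappa$, the exponents of $x$ in the jamming directions lie in $[\kappa,2\kappa)$. Those in the message directions are distinct and lie outside this interval. Thus (a) holds with $k_1+k_2=\nu-\kappa$.

Condition (c) is trivial if $m=0$. Otherwise $m=N-3\kappa$, so $\cE$ contains a representative of every residue class modulo $g$. On $\cE$, the matrix $\varphi(\bA)$ acts as multiplication by $\varphi(x^\kappa)$. This polynomial is invertible modulo $g$, because $\varphi(\pi^\kappa)\ne0$. Hence $\varphi(\bA)\cE$ also meets every residue class, which is (c).

The sum s.d.o.f.\ achieved is
\begin{align}
\nu-\kappa+\tfrac23(N-\nu)=\tfrac23N+\tfrac13\nu-\kappa=\min\big\{2N-K,\tfrac23N\big\},
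\end{align}
which equals \eqref{eq:main} in this range. Theorem~\ref{thm:main} is proved.

\section{Conclusions}
We reproved the sum s.d.o.f.\ theorem of \cite{MU} for all $N$ and $K$, for almost all fixed gains and for i.i.d.\ fading, with one scheme and one entropy estimate. The simplification comes from letting the number of aligned streams grow with the power while their alphabets stay small. The conditions on the channel then become purely algebraic. For example, suppose that $K=N$ and the four channel matrices are fixed and invertible, and put $\bA=\bH_1\bG_1^{-1}\bG_2\bH_2^{-1}$. Section~\ref{sec:converse} and Proposition~\ref{prop:scheme}, with $\cL=\{\mathbf0\}$ and $\cE=\RR^N$, show that $d_s=\frac23N$ whenever no eigenvalue of $\bA$ is a root of a nonzero integer polynomial of degree at most two.

\end{document}
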